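\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{url}

\newtheorem{thm}{Theorem}
\newtheorem*{dfn}{Definition}
\newtheorem*{thmone}{Theorem 1}
\newtheorem*{thmtwo}{Theorem 2}
\newtheorem*{thmthree}{Theorem 3}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Recovering PCA from Nested Dropout with a Plane Rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Rippel, Gelbart and Adams that the optimal linear autoencoder under nested dropout, with an orthonormal decoder, is principal component analysis (PCA). The usual proofs start from the solution of the low-rank approximation problem at every rank. We instead expand a square and rotate two decoder columns in their common plane. This one comparison shows both that the columns are eigenvectors and that they are correctly ordered. It needs no assumption on the spectrum of the data. The two companion theorems for unconstrained decoders follow in a few lines, and so does the Eckart--Young inequality.
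\end{abstract}

\section{Introduction}

The coordinates of a learned representation are hard to interpret unless the training objective singles them out. For a linear autoencoder it does not: the reconstruction cost selects a leading principal subspace and is indifferent to the basis used within it \citep{bourlard,baldi}.

\citet{rippel} removed this ambiguity with \emph{nested dropout}, which cuts the code off at a random position before decoding. Their main theorem says that when the decoder is orthonormal, its optimal columns are the leading eigenvectors of the data covariance, in order. They derive it from the classification of optimal autoencoders by \citet{bourlard}, through a study of matrices whose inversion commutes with truncation.

Here we prove the theorem directly. Rotating two decoder columns transfers variance from one unit to the other and conserves the total. The earlier unit is kept more often, so at an optimum no rotation can transfer any more variance to it. The two units must therefore be uncorrelated, and the earlier one must have at least as much variance. Imposed on all pairs, with unused directions counted as units that are never kept, these conditions are PCA.

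This proof relates to earlier work in three respects.

\paragraph{Low-rank approximation} The shortest previous argument we know is that of \citet[Theorem~3.3]{ryu}; versions also appear in \citet[Theorem~4.3]{zaccone} and \citet{talukder}. It applies the theorem of \citet{eckart}, with its equality case, to each truncation, observes that all the bounds can be met at once, and subtracts consecutive reconstructions. This takes only a few lines once Eckart--Young is granted. But that citation carries the difficulty: the Eckart--Young inequality is itself a limiting case of the result being proved (see the proof of Theorem~\ref{standard}). Our argument uses no theorem on low-rank approximation and no trace inequality. Section~\ref{discussion} compares the two proofs step by step.

\paragraph{Rotations and weighted variances} Our tools are classical. Plane rotations are due to \citet{jacobi}, and \citet{wilf} combined them with compactness to prove the spectral theorem. The weighted variance we maximize is the cost function of \citet{brockett}, whose optimizers are well known; see \citet[Section~4.8]{absil}, \citet{speyer} and \citet[Theorem~1]{zhan}. Closest in spirit is \citet[Theorem~9]{pennec}, who minimizes an equally weighted sum of projection errors over nested subspaces by orthonormalizing, finding the critical points and comparing their values. For autoencoders with equal weights, \citet{oftadeh} analyze the loss landscape, and \citet{schreiber} express the tied-weight cost through variances. \citet{bao} rotate pairs of units in their analysis of a different objective, non-uniform $\ell_2$ regularization. Our contribution is to show that one rotation inequality suffices for the full nested dropout theorem, with no classification of critical points.

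\paragraph{Identifiability} The original theorem calls the optimum unique. This has to be read up to the choice of eigenvectors, since changing the sign of a unit never changes the cost, and repeated eigenvalues allow further choices. Later treatments commonly assume distinct leading eigenvalues. Our proof finds the exact set of optima for every data matrix, with no separate case for repeated or zero eigenvalues.

\section{Nested dropout with a linear decoder}

Let the columns of $Y\in\reals^{D\times N}$ be the data, and let $K\le D$ be the code length. As in \citet{rippel}, the data are centered and the biases are set to zero. An encoder $\Omega\in\reals^{K\times D}$ produces the codes $X=\Omega Y$, whose \emph{rows} we call $x_1,\ldots,x_K$. The decoder $\Gamma\in\reals^{D\times K}$ has \emph{columns} $\gamma_1,\ldots,\gamma_K$. A solution is recorded as the pair $(\Gamma,X)$.

\paragraph{One truncation} Keeping the first $b$ units gives the reconstruction and cost
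\[
\hat Y_b=\sum_{j\le b}\gamma_jx_j,\qquad C_b(\Gamma,X)=\norm{Y-\hat Y_b}_F^2 .
\]
The standard autoencoder problem is to minimize $C_K$.

\paragraph{A random truncation} Draw $b$ with probability $p_b$, where $p_1,\ldots,p_K$ are positive and sum to one. The nested dropout problem is to minimize
\[
C(\Gamma,X)=\sum_{b=1}^K p_b\,C_b(\Gamma,X).
\]

\subsection{Interpretation}

Unit $j$ is kept with probability $w_j=p_j+\cdots+p_K$. Setting $w_j=0$ for $K<j\le D$, we have
\begin{equation}\label{weights}
w_i>0\quad\text{and}\quad w_i>w_j\qquad\text{whenever } i\le K \text{ and } i<j .
\end{equation}
We may think of $w_j$ as the reward per unit of variance captured by coordinate $j$. Positive rewards determine the codes from the decoder, and strictly decreasing rewards determine the decoder.

\section{Recovery of the principal components}\label{pca}

We state three results, numbered to match those of \citet{rippel}. The third is the main theorem. Their logical order is reversed here: we prove the third from scratch and deduce the other two from it.

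\subsection{Definitions}

Let $V=YY^T$ have eigenvalues $\lambda_1\ge\cdots\ge\lambda_D$. Write $v(u)=u^TVu=\norm{u^TY}^2$ for the unnormalized variance along a unit vector $u$.

\begin{dfn}
A \emph{frame} is a $D\times K$ matrix with orthonormal columns. A frame $Q=[q_1,\ldots,q_K]$ is \emph{principal} if $Vq_j=\lambda_jq_j$ for $j=1,\ldots,K$.
\end{dfn}

A PCA solution is a pair $(Q,Q^TY)$ with $Q$ principal. The $j$-th row of $Q^TY$ is $\sqrt{\lambda_j}$ times the corresponding right singular vector of $Y$, and is zero if $\lambda_j=0$. Thus $Q^TY$ is the code matrix written $\Sigma R^T$ in the original paper.

\subsection{The optimal solutions}

The proofs are in Appendix A. The first result says that ordering the units costs nothing in reconstruction.

\begin{thm}\label{standard}
A minimizer of $C$ minimizes every $C_b$. In particular, it solves the standard autoencoder problem.
\end{thm}

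The second says that each unit contributes exactly one principal component.

\begin{thm}\label{free}
A pair $(\Gamma,X)$ minimizes $C$ if and only if there is a principal frame $Q$ with $\gamma_jx_j=q_jq_j^TY$ for all $j$. When $\lambda_K>0$, this means that $\Gamma=QT^{-1}$ and $X=TQ^TY$ for an invertible diagonal matrix $T$.
\end{thm}

Inversion of a diagonal matrix commutes with truncation, so this contains the original Theorem~2. The condition $\lambda_K>0$ is implicit there: without it an optimal decoder can have a zero column.

Orthonormality removes the freedom of scale.

\begin{thm}\label{main}
Subject to $\Gamma^T\Gamma=I_K$, a pair $(\Gamma,X)$ minimizes $C$ if and only if $\Gamma$ is a principal frame and $X=\Gamma^TY$. In particular, if $\lambda_1,\ldots,\lambda_K$ are simple eigenvalues of $V$, the minimizer is unique up to the sign of each unit.
\end{thm}

The only property of the encoder used in the proofs is that it can produce $U^TY$ for every frame $U$. All three theorems therefore also hold for any class of encoders containing the linear maps, and when $X$ ranges over all $K\times N$ matrices.

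\section{Discussion}\label{discussion}

Written out in full, the route through Eckart--Young takes a singular value decomposition, reduces each truncation to a projection, proves the maximum principle of \citet{fan} or an equivalent bound, and determines its equality case. It then checks that the $K$ bounds are attained together, and extracts the individual units from the $K$ optimal truncations. Our proof of Theorem~\ref{main} keeps only the reduction to projections, which is Equation~\eqref{square}. The other steps are replaced by the existence of a maximum on a compact set and the two-dimensional identity~\eqref{transfer}.

The saving comes from treating the mixture as a whole. A single truncation has a large symmetry group, so solving the truncations separately yields subspaces that must afterwards be reconciled. In the mixture the symmetry is already broken, and the individual eigenvectors can be read off at once. The argument depends on a linear decoder and squared error, and we make no claim about deep decoders.

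\appendix
\section*{Appendix A. Proofs for Section \ref{pca}}

\begin{thmthree}
Subject to $\Gamma^T\Gamma=I_K$, a pair $(\Gamma,X)$ minimizes $C$ if and only if $\Gamma$ is a principal frame and $X=\Gamma^TY$. In particular, if $\lambda_1,\ldots,\lambda_K$ are simple eigenvalues of $V$, the minimizer is unique up to the sign of each unit.
\end{thmthree}

\begin{proof}
Since the $\gamma_j$ are orthonormal, $C_b=\norm{Y}_F^2+\sum_{j\le b}\big(\norm{x_j}^2-2\langle x_j,\gamma_j^TY\rangle\big)$. Completing the squares and averaging over $b$ gives
\begin{equation}\label{square}
C(\Gamma,X)=\norm{Y}_F^2+\sum_{j=1}^K w_j\norm{x_j-\gamma_j^TY}^2-F(\Gamma),
\qquad F(\Gamma)=\sum_{j=1}^K w_j\,v(\gamma_j).
\end{equation}
So $(\Gamma,X)$ is optimal exactly when $X=\Gamma^TY$ and $\Gamma$ maximizes $F$ over frames. A maximizer exists because the frames form a compact set.

Take any maximizer and extend its columns in any way to an orthonormal basis $\gamma_1,\ldots,\gamma_D$. For $i\le K$ and $j>i$, replace $\gamma_i$ and $\gamma_j$ by $\gamma_i\cos\theta+\gamma_j\sin\theta$ and $\gamma_j\cos\theta-\gamma_i\sin\theta$. The basis stays orthonormal. The variance along the $i$-th vector increases by
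\begin{equation}\label{transfer}
\delta(\theta)=\gamma_j^TV\gamma_i\,\sin2\theta+\big(v(\gamma_j)-v(\gamma_i)\big)\sin^2\theta ,
\end{equation}
and the variance along the $j$-th decreases by the same amount. Hence $F$ changes by $(w_i-w_j)\,\delta(\theta)$, and maximality together with \eqref{weights} forces $\delta(\theta)\le0=\delta(0)$ for all $\theta$. From $\delta'(0)=0$ and $\delta(\pi/2)\le0$ we obtain
\[
\gamma_j^TV\gamma_i=0,\qquad v(\gamma_j)\le v(\gamma_i)\qquad(i\le K,\ j>i).
\]

By the equalities and the symmetry of $V$, for $i\le K$ the vector $V\gamma_i$ is orthogonal to every basis vector other than $\gamma_i$. Thus $V\gamma_i=v(\gamma_i)\gamma_i$. By the inequalities, these $K$ eigenvalues are in nonincreasing order. Any remaining eigenvalue has a unit eigenvector orthogonal to $\gamma_1,\ldots,\gamma_K$. We were free to choose that vector as $\gamma_{K+1}$, so its eigenvalue is at most $v(\gamma_K)$. Therefore $\Gamma$ is principal.

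Conversely, all principal frames have the same value $F=\sum_{j\le K}w_j\lambda_j$. One of them is a maximizer, so all are. Finally, a simple eigenvalue determines its unit eigenvector up to sign.
\end{proof}

\begin{thmtwo}
A pair $(\Gamma,X)$ minimizes $C$ if and only if there is a principal frame $Q$ with $\gamma_jx_j=q_jq_j^TY$ for all $j$. When $\lambda_K>0$, this means that $\Gamma=QT^{-1}$ and $X=TQ^TY$ for an invertible diagonal matrix $T$.
\end{thmtwo}

\begin{proof}
Given any $(\Gamma,X)$, choose a frame $U$ with $\gamma_j\in\operatorname{span}(u_1,\ldots,u_j)$ for all $j$. Gram--Schmidt provides one, if we pick an arbitrary new orthogonal unit vector whenever the residual is zero. Let $P_b=\sum_{j\le b}u_ju_j^T$. The columns of $\hat Y_b$ lie in the range of $P_b$, so by Pythagoras
\[
C(\Gamma,X)=C(U,U^TY)+\sum_{b=1}^K p_b\norm{P_bY-\hat Y_b}_F^2 .
\]
The unconstrained minimum therefore equals the minimum in Theorem~\ref{main}. If $(\Gamma,X)$ attains it, then $U$ is principal and $\hat Y_b=P_bY$ for all $b$. Subtracting consecutive equations, as in \citet{ryu}, gives $\gamma_jx_j=u_ju_j^TY$. Conversely, a pair satisfying the stated condition has the same reconstructions as $(Q,Q^TY)$, and so is optimal.

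If $\lambda_K>0$, each row $q_j^TY$ is nonzero. The equation $\gamma_jx_j=q_j(q_j^TY)$ between rank-one matrices then holds exactly when $\gamma_j=q_j/t_j$ and $x_j=t_jq_j^TY$ for some $t_j\ne0$. Take $T=\operatorname{diag}(t_1,\ldots,t_K)$.
\end{proof}

\begin{thmone}
A minimizer of $C$ minimizes every $C_b$. In particular, it solves the standard autoencoder problem.
\end{thmone}

\begin{proof}
By Theorem~\ref{free}, the set of minimizers does not depend on $p$. So a minimizer $(\Gamma,X)$ and any other pair $(\Gamma',X')$ satisfy
\[
\sum_{a=1}^K p_a\,C_a(\Gamma,X)\le\sum_{a=1}^K p_a\,C_a(\Gamma',X')
\]
for every positive probability vector $p$. Let $p$ tend to the point mass at $b$.
\end{proof}

With $X'$ unrestricted, the limit says that $\sum_{j\le b}q_jq_j^TY$ is at least as close to $Y$ as any matrix of rank at most $b$. This is the Eckart--Young inequality.

\end{document}
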